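\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Two Inequalities Suffice for Counterfactual Debugging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy that succeeds inside a world model may fail in deployment because of a handful of wrong transitions. Li, Lee, Dennis and Bareinboim locate these transitions by splitting the trajectory into ever smaller blocks and pruning blocks of small Shapley value. Their correctness theorem says that this search loses no causal step, keeps no other step, and estimates the attributions accurately. We prove the theorem from two inequalities. The first is theirs and keeps causal steps active. The second concerns the last round alone, where the block game is the original game, and gives localization and accuracy together. Non-causal blocks in earlier rounds need no analysis. The shorter proof also gives more: with estimation error $\alpha$ and interaction error $\eta$, both the attribution error and the lower limit on the pruning threshold drop from $\alpha+\eta$ to $\alpha$. The resulting range of thresholds is the largest possible for general games.
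\end{abstract}

\section{Introduction}

A world model lets an agent rehearse a task before acting. When the real return falls short of the rehearsed one, the difference is called the \emph{transfer gap}. Li et al.~\cite{debug} divide this gap among the $T$ steps of an observed trajectory by means of counterfactual Shapley values~\cite{lee,credit}. Their algorithm, \textsc{Recursive}-$\phi$, finds the few steps of non-zero value by treating blocks of steps as single players, pruning some blocks and splitting the rest.

The obstacle to proving it correct is that merging players changes the game. The value of a block can differ from the total value of its steps by an interaction error $\eta$, and it is observed only up to an estimation error $\alpha$. A harmless block may therefore look important, and an important one harmless.

The proof in \cite[Thm.~E.6]{debug}, the only one we know, is already short. It makes three estimates and pays $\eta$ in each: a lower bound for causal blocks, an upper bound for non-causal blocks at every resolution, and a bound on the output error. Earlier guarantees for recursive splitting do not apply, because they assume a particular form of the response~\cite{sb,csb,hshap}.\footnote{App.~\ref{app:related} compares these works and credits the ideas used here.}

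In this paper, we replace the last two estimates by one observation. A step lost early is lost for good, but a step wrongly kept can still be removed in the last round, and that round merges no players. Our contributions are:
\begin{itemize}[leftmargin=20pt,itemsep=1pt]
\item We prove all three parts of the correctness theorem from two inequalities, with no lemmas and with one use of the interaction assumption (Thm.~\ref{thm:main}).
\item We obtain from the same proof a smaller error and a wider range of thresholds, and show that this range cannot be enlarged for general games (Prop.~\ref{prop:sharp}).
\end{itemize}

\section{Background}

This section recalls the game and its values. We write $[T]=\{1,\dots,T\}$.

\paragraph{Counterfactual Rollouts.}
Fix a policy, a world model, and a real trajectory of length $T$ with return $Y$. For $Z\subseteq[T]$, replay the trajectory from its first state. At step $t$, copy the recorded action, reward and next state if $t\notin Z$ and the current state is the recorded one. Otherwise, draw them from the policy and the world model. Let $Y_Z$ be the return of the replay. The game studied in \cite{debug} is $f(Z)=Y-\mathbb{E}[Y_Z]$, and $f([T])$ is the transfer gap. Our proof applies to every function $f:2^{[T]}\to\mathbb{R}$.

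\paragraph{Shapley Values of Steps and Blocks.}
Order the players uniformly at random and let $Z_t$ be the set of those before $t$. The Shapley value~\cite{shapley} of $t$ is
\begin{equation}\label{eq:shapley}
\phi_t=\mathbb{E}\bigl[f(Z_t\cup\{t\})-f(Z_t)\bigr].
\end{equation}
A partition $\mathcal{P}$ of $[T]$ into intervals, called \emph{blocks}, defines a \emph{reduced game}. Its players are the blocks, and a set of blocks is worth $f$ of its union. We write $\Phi_I$ for the Shapley value of $I\in\mathcal{P}$ in this game. If all blocks are singletons, the reduced game is $f$ itself, so $\Phi_{\{t\}}=\phi_t$.

\section{Correctness from the Last Round}

We first recall the algorithm, then state its guarantee and explain the simplification. The formal statement and the complete proof are in App.~\ref{app:correct}.

\subsection{The Coarse-to-Fine Search}

Let $T,B\ge2$ be integers and $R=\lceil\log_BT\rceil$. Round $r\in[R]$ uses a partition $\mathcal{P}_r$ of $[T]$ into $\min(B^r,T)$ intervals of equal length up to rounding. We need two facts about these partitions: no block is longer than $L=\lceil T/B\rceil$, and $\mathcal{P}_R$ consists of singletons. Algo.~\ref{alg} is the algorithm of \cite{debug}, without the interim outputs that later rounds overwrite. As in their theorem, the estimator enters only through its accuracy.

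\begin{algorithm}[ht]
\caption{\textsc{Recursive}-$\phi$ \cite{debug}, with threshold $\epsilon$}\label{alg}
\begin{algorithmic}[1]
\STATE Mark every step active
\FOR{$r=1,\dots,R$}
\STATE \emph{Examine} each block $I\in\mathcal{P}_r$ that has an active step: compute an estimate $\hat\Phi_I$
\STATE \emph{Prune} each examined block with $|\hat\Phi_I|<\epsilon|I|$: deactivate its steps
\ENDFOR
\RETURN $\hat\phi_t=\hat\Phi_{\{t\}}$ from round $R$ if $t$ is active, and $\hat\phi_t=0$ otherwise
\end{algorithmic}
\end{algorithm}

\subsection{What Each Round Has to Do}

Call a step $t$ \emph{causal} if $\phi_t\ne0$.

\begin{theorem}[Correctness of Algo.~\ref{alg}, informal]
Suppose that the values of the causal steps have one sign and magnitude at least $\delta$, and that $\alpha<\epsilon\le(\delta-\alpha-\eta)/L$. Unless some estimate errs by more than $\alpha$, the algorithm (a) never prunes a causal step, (b) ends with exactly the causal steps active, and (c) returns their values within $\alpha$ and zero elsewhere.
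\end{theorem}

The early rounds have a single duty, which is to keep the causal steps. The last round then thresholds an $\alpha$-accurate estimate of $\phi_t$ for each remaining step. This gives the right answer whichever non-causal steps remain, so the proof does not follow them. Tab.~\ref{tab} shows what is saved.

\begin{table}[ht]
\centering\small
\caption{\textbf{The two proofs compared.}}\label{tab}
\begin{tabular}{lll}
\toprule
 & Li et al.~\cite{debug} & This paper\\
\midrule
Part (a) & lower bound, then block sizes by round & same bound, Eq.~\eqref{eq:keep}\\
Part (b) & upper bound on non-causal blocks in all rounds & Eq.~\eqref{eq:last}\\
Part (c) & a further triangle inequality & Eq.~\eqref{eq:last}\\
Uses of bounded interaction & three & one\\
\midrule
Lower limit on $\epsilon$ & $\alpha+\eta$ & $\alpha$\\
Attribution error & $\alpha+\eta$ & $\alpha$\\
\bottomrule
\end{tabular}
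\end{table}

The change in the lower limit matters on long trajectories. For $\alpha=0$, the original range $\eta<\epsilon<(\delta-\eta)/L$ is empty unless $\eta<\delta/(L+1)$. At $T=10^6$ and $B=2$, this asks for $\eta<\delta/500\,001$. The new range is non-empty whenever $\eta<\delta$.

\section{Conclusions}

The correctness of \textsc{Recursive}-$\phi$ rests on two facts: causal steps reach the last round, and the last round plays the original game. Interaction affects only the first. Keeping it out of the second shortens the proof and yields the exact range of valid thresholds.

\appendix
\section*{Appendices}

\section{Limitations and Future Work}

Like the original theorem, ours bounds the number of rounds and says nothing about their cost. For $\epsilon>\alpha+\eta$, the estimate that we omit, $|\hat\Phi_I|\le\alpha+\eta$ on non-causal blocks, still shows that only causal blocks survive an accurate round~\cite{debug}. For the newly admitted thresholds, other blocks may linger and make rounds more expensive.

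Both theorems also take accuracy as a hypothesis. When pruned steps interact with surviving ones, $\alpha$ must cover the resulting bias as well as sampling noise (Remark~\ref{rem:active} and Example~\ref{ex}). It would be useful to have a cheap estimator without this bias.

\section{Extended Related Work}\label{app:related}

The closest work is \cite{debug}. The algorithm, the assumptions, the three conclusions and the lower bound in Eq.~\eqref{eq:keep} all come from there. What we add to the proof is the reduction of parts (b) and (c) to the last round, where the interaction error vanishes.

\textbf{Group screening.}
Recursive splitting is classical in group testing~\cite{hwang}. Sequential bifurcation~\cite{sb} applies it to simulation factors in a low-order response model, and uses known signs to prevent cancellation. Its controlled version~\cite{csb} guarantees power at each splitting step but controls false positives for individual factors. The screen-and-clean method~\cite{clean} likewise asks its first stage to retain the true variables and leaves false ones to a final test. Our proof uses the same division of labor.

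\textbf{Shapley values of groups.}
The h-Shap method~\cite{hshap} prunes a hierarchy of small games. It recovers the exact Shapley values when a coalition is worth one if it contains an important feature and zero otherwise. Jullum et al.~\cite{group} give conditions under which the value of a group equals the sum of its members' values. The theorem below allows these two quantities to differ.

\section{Theory Details}

App.~\ref{app:correct} contains the whole proof of the correctness theorem. That proof uses nothing from the later subsections.

\subsection{Correctness of the Search}\label{app:correct}

The hypotheses are those of \cite[Def.~E.3, Assumptions~E.4 and~E.5, Thm.~E.6]{debug}. Throughout, $\delta>0$, $\alpha,\eta\ge0$ and $0\le\beta<1$.

\begin{definition}[Sparsity]
The vector $\phi$ is \emph{$(K,\delta)$-sparse} if it has at most $K$ non-zero entries, each of magnitude at least $\delta$.
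\end{definition}

\begin{assumption}[Bounded Interaction]\label{as:int}
Every block $I$ of every partition of $[T]$ into intervals satisfies $|\Phi_I-\sum_{t\in I}\phi_t|\le\eta$.
\end{assumption}

\begin{assumption}[Sign Consistency]\label{as:sign}
No two entries of $\phi$ have opposite signs.
\end{assumption}

\begin{assumption}[Accuracy]\label{as:acc}
Call a round \emph{accurate} if $|\hat\Phi_I-\Phi_I|\le\alpha$ for all blocks $I$ that it examines. Given that the earlier rounds were accurate, each round is accurate with probability at least $1-\beta$.
\end{assumption}

\begin{theorem}[Correctness of Algo.~\ref{alg}]\label{thm:main}
Suppose that $\phi$ is $(K,\delta)$-sparse, that Assumptions~\ref{as:int}--\ref{as:acc} hold, and that
\begin{equation}\label{eq:window}
\alpha<\epsilon\le\frac{\delta-\alpha-\eta}{L}.
\end{equation}
Then the following hold together with probability at least $(1-\beta)^R$.
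\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item \textbf{No false pruning.} No round prunes a block that contains a causal step.
\item \textbf{Localization.} The steps active after round $R$ are exactly the causal steps, of which there are at most $K$.
\item \textbf{Approximation error.} Causal steps have $|\hat\phi_t-\phi_t|\le\alpha$, and all other steps have $\hat\phi_t=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the chain rule, all rounds are accurate with probability at least $(1-\beta)^R$. Suppose that they are.

If an examined block $I$ contains a causal step, then $|\sum_{t\in I}\phi_t|\ge\delta$ by sign consistency. Bounded interaction and accuracy give
\begin{equation}\label{eq:keep}
|\hat\Phi_I|\ \ge\ \delta-\eta-\alpha\ \ge\ \epsilon L\ \ge\ \epsilon|I|,
\end{equation}
so $I$ is not pruned. This proves (a).

In the last round the reduced game is $f$ itself, so every step $t$ that reaches this round has
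\begin{equation}\label{eq:last}
|\hat\Phi_{\{t\}}-\phi_t|\ \le\ \alpha\ <\ \epsilon.
\end{equation}
If $\phi_t=0$, this says that $t$ is pruned. Every causal step survives by (a), and Eq.~\eqref{eq:last} is its error bound. Since pruned steps receive zero, (b) and (c) follow.
\end{proof}

\subsection{Relation to the Original Statement}

Thm.~E.6 of \cite{debug} assumes $\alpha+\eta<\epsilon<(\delta-\alpha-\eta)B/T$ and concludes (a)--(c) with error $\alpha+\eta$ and the same probability. Its $T/B$ is the first-round block length $L$. Its range therefore lies inside \eqref{eq:window}, and it follows from Thm.~\ref{thm:main}. The next two remarks spell out the conventions behind this comparison.

\begin{remark}[Rounding and probability]
The proof in \cite{debug} computes block lengths up to rounding. If $B$ divides $T$, then $L=T/B$ exactly. In general the ceiling is needed. Take $T=3$, $B=2$, $\mathcal{P}_1=\{\{1,2\},\{3\}\}$ and $f(Z)=\mathbf{1}[1\in Z]$, with $\delta=1$ and $\alpha=\eta=0$. The threshold $\epsilon=0.6<B/T$ prunes the causal step.

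The factor $(1-\beta)^R$ presupposes that the accuracy guarantee covers a whole round and holds given the past, as in Assumption~\ref{as:acc}. If it holds only unconditionally, a union bound in the first line of our proof gives $1-R\beta$.
\end{remark}

\begin{remark}[Which game is estimated]\label{rem:active}
The original proof uses the same number $\Phi_I$ in the interaction and accuracy hypotheses, and defines it by the complete partition. We have done the same. The implementation in \cite{debug}, however, estimates the \emph{active game}, whose players are only the examined blocks. There are two ways to apply the proof to it.

First, one may impose both hypotheses on the values of the active game. Then Eq.~\eqref{eq:keep} is unchanged, and for $\epsilon>\alpha+\eta$, Eq.~\eqref{eq:last} holds with $\alpha+\eta$ in place of $\alpha$. The same proof gives exactly the original constants.

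Second, suppose that every non-causal step $t$ is \emph{null}, meaning that $f(Z\cup\{t\})=f(Z)$ for all $Z$. This is the setting described in \cite[Sec.~3.2]{debug}. If the rounds before $r$ were accurate, Eq.~\eqref{eq:keep} shows that the blocks not examined in round $r$ contain only null steps. Deleting these blocks from a uniformly random order changes no marginal contribution and leaves the other blocks uniformly ordered. So the active and complete games give the examined blocks the same values; this is the null-player-out property~\cite{npo}. By induction on $r$, the first $r$ rounds are accurate for one game exactly when they are accurate for the other, and Thm.~\ref{thm:main} applies as stated.
\end{remark}

Without nullity, one cannot assume bounded interaction for the complete game and accuracy for the active game. On that reading, even the original conclusion is false.

\begin{example}[A step of value zero that is not null]\label{ex}
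Take $T=4$, $B=2$, a single action and no discounting. The real trajectory visits distinct states $s_1,\dots,s_5$ with rewards $(0,0,-2,0)$. The world model sends $s_1$ to a new absorbing state with reward $-1$, sends $s_t$ to $s_{t+1}$ for $2\le t\le4$, and pays no other reward. With $z_t=\mathbf{1}[t\in Z]$,
\[
f(Z)=-z_1-2(1-z_1)z_3,\qquad \phi=(0,0,-1,0).
\]
In every partition, the block containing step $3$ has value $-1$ and all others have value $0$. Thus $K=\delta=1$ and $\eta=0$. With $\epsilon=1/4$, exact evaluation prunes $\{1,2\}$ in the first round. The active game is then $-2z_3$, and its exact evaluation returns $\hat\phi_3=-2\ne\phi_3$.
\end{example}

\subsection{Sharpness of the Threshold Range}

The shorter argument gives up nothing in the range of thresholds. The next statement concerns general games and estimates. We do not claim that its game arises from a world model.

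\begin{proposition}\label{prop:sharp}
Let $T=B^R$ with $R\ge2$, and let $\delta>\alpha+\eta$. There is a game with $(3,\delta)$-sparse values, satisfying Assumptions~\ref{as:int} and~\ref{as:sign}, such that for every $\epsilon$ outside \eqref{eq:window}, some run with all rounds accurate violates (a) or (b).
\end{proposition}

\begin{proof}
Let $m(Z)=|Z\cap\{1,2,T\}|$ and
\[
f(Z)=(\delta-\eta)\,m(Z)+3\eta\,\mathbf{1}[m(Z)\ge2].
\]
Steps $1$, $2$ and $T$ are symmetric and share the total $3\delta$, so each has value $\delta$. All other steps are null. If a partition separates all three steps or keeps all three together, each block's value is the sum of its steps' values. If it splits them as two and one, the indicator depends only on the block holding two, and the two blocks have values $2\delta+\eta$ and $\delta-\eta$. Both assumptions therefore hold.

In round $1$, steps $1$ and $2$ share a block, so the block of $T$ has value $\delta-\eta$. If $\epsilon L>\delta-\eta-\alpha$, the accurate estimate $\delta-\eta-\alpha$ prunes it, violating (a). Otherwise Eq.~\eqref{eq:keep} applies, and $\epsilon\le\alpha$ because $\epsilon$ is outside \eqref{eq:window}. The null step $T-1$ shares a block with $T$ before the last round, so it reaches that round. There the accurate estimate $\alpha$ keeps it active, violating (b).
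\end{proof}

\subsection{The Attribution Criteria}

The other theorem of \cite{debug}, their Thm.~3.3, checks four criteria adapted from \cite{lee,credit}. For completeness, we condense its monotonicity argument and make one needed hypothesis explicit.

Fix $t$. A \emph{context} consists of the random set $Z=Z_t$ and the rollout noise $u$. Let $p$ be its density with respect to a measure $\mu$, and let $c(Z,u)=Y_Z(u)-Y_{Z\cup\{t\}}(u)$. Primes refer to a second model with the same contexts and the same $\mu$. Returns are assumed integrable.

\begin{proposition}\leavevmode
\begin{enumerate}[label=$\mathbf{D}_{\arabic*}$,itemsep=1pt]
\item If $c=0$, then $\phi_t=0$.
\item If $c$ never changes sign and is non-zero with positive probability, then $\phi_t\ne0$.
\item If $c=c'$, $\operatorname{sign}(c)(p-p')\ge0$, and the two context laws differ on $\{c\ne0\}$, then $\phi_t>\phi_t'$.
\item If $p=p'$, $c\ge c'$, and the laws of $c$ and $c'$ differ, then $\phi_t>\phi_t'$.
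\end{enumerate}
\end{proposition}

\begin{proof}
Eq.~\eqref{eq:shapley} says that $\phi_t=\int cp\,d\mu$, which gives $\mathbf{D}_1$. A non-negative function that does not vanish almost everywhere has a positive integral. Apply this to $|c|p$, $c(p-p')$ and $(c-c')p$ in turn.
\end{proof}

The sign condition in $\mathbf{D}_2$ expresses the absence of cancellation that the proof in \cite{debug} invokes. It does not follow from Assumption~\ref{as:sign}, and it cannot be dropped: in Example~\ref{ex}, step $1$ changes the return in every context, yet $\phi_1=0$. Thm.~\ref{thm:main} does not need this condition.

\end{document}
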